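# The Capacity of a Spectral Memory Graph for Recognition and Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral memory graph of Cour and Shi answers an image with the normalized cut of the subgraph induced by its "on" pixels and a few label nodes. It has no hidden units. We determine its storage capacity up to constant factors. With $n$ pixels, it can give prescribed labels to $\Theta(n^2\log n)$ random images. This is $\Theta(\log n)$ bits per weight, whereas threshold networks without hidden units store at most two. The optimal order is attained with positive weights of $O(\log n)$ bits, inverse polynomial eigengaps, and outputs that survive any $n^\gamma$ pixel flips, for every fixed $\gamma<1/2$. For segmentation the logarithm disappears: the capacity is $\Theta(n)$ random segmentations, even with arbitrary real weights. The main tool is a chaos theorem for Gaussian elimination in random order.

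**Keywords:** storage capacity, spectral memory graph, normalized cuts, VC dimension, random subspaces

## 1 Introduction

A distributed memory spreads each pattern over all of its connections, so the patterns compete for the same weights. How much a weight can hold depends on how the memory is read. When it is read by a threshold unit, the answer is two bits, by the theory of Cover [8] and Gardner [10].

Cour and Shi [7] proposed reading a memory with an eigenvector. An image selects a subgraph of one stored graph, and the Normalized Cut (Ncut) eigenvector [18] of that subgraph gives the label and the segmentation. They found experimentally that such a graph computes XOR without hidden units and that gradient descent fits $O(n)$ targets. They also identified the difficulty that a very large number of overlapping images must share one weight matrix. Their convergence theorem covers a single target, and related work on learning spectral cuts [1, 6, 14] does not address capacity. It remained unknown how many images the graph can hold, and whether the eigenvector gives any advantage in storage.

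For other models, more than a constant number of bits per weight is usually obtained from hidden layers, as in the VC dimension bounds of Maass [12] and Bartlett et al. [3]. Linear associative memories stay at a constant [2]. For learned linear algebra, the counting method of Warren [21] and Goldberg–Jerrum [11] gives upper bounds with logarithmic factors, while the lower bound of Bartlett–Indyk–Wagner [4] is linear in the number of parameters.

We show that one eigenvector computation gains the full logarithm, with no hidden units and on random inputs. We also show that the gain is lost when every pixel must be segmented. Sec. 2 defines the two storage problems and Sec. 3 states their capacities. Sec. 4 describes the storage rule and the chaos theorem behind it. Sec. 5 compares with recurrent networks and Sec. 6 concludes. Full proofs are in the appendix.

## 2 Encoding Memories with Spectral Graph Cuts

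We use the Recognition Graph of [7]. Its node set $V$ consists of $n$ pixels and $\ell+1$ label nodes $0,\dots,\ell$, with $\ell\ge1$ fixed. The memory is a real symmetric matrix $W$ indexed by $V$, so there are $(\frac12+o(1))n^2$ weights.

An image is a set $I$ of pixels. It selects the nodes $V(I)=I\cup\{0,\dots,\ell\}$ and the principal submatrix $W(I)$. Let $D=\mathrm{diag}(W(I)\mathbf 1)$. If $D>0$ and the second largest eigenvalue $\lambda_2$ of $W(I)X=\lambda DX$ is simple, then $X_{ncut}[W(I)]$ denotes its unit eigenvector, up to sign. Otherwise the graph gives no output. A *random image* contains each pixel independently with a fixed probability $p\in(0,1)$.

### 2.1 Case 1: Recognition

The output is the way in which $X=X_{ncut}[W(I)]$ divides the label nodes:
$$f_W(I)=\big(\mathrm{sign}(X_0X_1),\dots,\mathrm{sign}(X_0X_\ell)\big).$$
This does not depend on the sign of $X$. A target $y\in\{\pm1\}^\ell$ carries $\ell$ bits. The case $\ell=1$ is binary classification. With more labels, the targets include those that cut the correct label node off from all the others, as in [7].

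### 2.2 Case 2: Segmentation

The target is a vector $\sigma\in\{\pm1\}^{V(I)}$. It is stored if $\mathrm{sign}\,X_{ncut}[W(I)]=\pm\sigma$. The magnitudes of the entries are left free.

## 3 Capacity of Spectral Memory Graphs

**Theorem 3.1 (Recognition stores $\log n$ bits per weight)** *Fix $\frac14\le\gamma<\frac12$ and $0<\varepsilon<\frac12-\gamma$, and suppose*
$$m\ell\le(\tfrac12-\gamma-\varepsilon)\,p(1-p)\,n^2\log_2n .$$
*Let $y_1,\dots,y_m\in\{\pm1\}^\ell$ be any fixed targets, and let $I_1,\dots,I_m$ be independent random images. With probability $1-n^{-\omega(1)}$ there is a symmetric $W$, with integer entries in $[1,2n^{37}]$, such that*
$$f_W(I')=y_a\qquad\text{whenever } |I'\triangle I_a|\le n^\gamma .$$
*For every such $I'$, the eigenvalue $\lambda_2$ is at distance at least $n^{-32}$ from all others, and the label entries of $X_{ncut}$ have absolute value at least $1/(2n)$.*

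**Theorem 3.2 (This order is optimal)** *Fix $\varepsilon>0$ and let $m\ell\ge(1+\varepsilon)n^2\log_2n$. For any $m$ images, only an $o(1)$ fraction of the target lists $(y_1,\dots,y_m)$ can be produced by real symmetric matrices.*

At $p=\frac12$ the capacity is therefore between $(\frac18-o(1))\log_2n$ and $(2+o(1))\log_2n$ bits per weight.

For $\ell=1$ it follows that **the VC dimension of spectral memory graphs is $\Theta(n^2\log n)$**. Averaging Theorem 3.1 over the targets gives $m$ images on which at least half of all labellings occur. By Sauer's lemma, at least $(m-1)/2$ of them are shattered. Theorem 3.2 gives the upper bound.

The limit $\frac12$ on the noise exponent is also sharp for polynomially bounded integer weights. Take $\ell=1$, with each target used at least $m/3$ times, and ask for tolerance to $t$ flips. For fixed $W$, the images robustly labelled $+1$ and those robustly labelled $-1$ are at Hamming distance more than $t$. By the bounded differences inequality, one of the two sets has probability at most $e^{-ct^2/n}$. A union bound over the $e^{O(n^2\log n)}$ matrices forces $m=O(n^3\log n/t^2)$. This is $o(n^2)$ when $t=n^\gamma$ with $\gamma>\frac12$.

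**Theorem 3.3 (Segmentation stores $\Theta(1)$ bits per weight)** *Give $m$ independent random images independent uniform segmentation targets. If $m\le(1-p-\varepsilon)n$ with $\varepsilon>0$ fixed, then with probability $1-o(1)$ some positive $W$ stores them all. If $m\ge C_pn$, for a constant $C_p$, then with probability $1-o(1)$ no real symmetric $W$ does.*

Warren's bound alone would give $O(n\log n)$ here. The proof in the appendix removes the logarithm by keeping the eigenvectors as unknowns, since the equations are linear in them.

## 4 Storage Rule

We store a subspace $L\subset\mathbb R^V$. The weights are arranged so that the Ncut vector of $I$ is essentially the projection of $e_0$ onto $L\cap\mathbb R^{V(I)}$. Switching off a pixel then performs one step of Gaussian elimination. We show that these steps amplify polynomially small differences between subspaces. As a result, there are $n^{\Omega(n^2)}$ subspaces that answer a random image almost independently of one another.

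**Definitions** Fix the constants of Theorem 3.1, take $n$ large, and put
$$\nu=\varepsilon/4,\qquad \beta=2\gamma+\nu,\qquad \alpha=1-\beta-3\nu,\qquad \eta=n^{-\alpha},\qquad \kappa=\lfloor pn-2n^\beta\rfloor .$$
Then $\frac12<\beta<1$, $0<\alpha\le\frac12-\varepsilon$ and $\nu<\frac1{16}$. Implicit constants depend only on $p,\ell,\gamma,\varepsilon$, and $\tilde O$ hides powers of $\log n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\log^2n}$.

Let $L$ have codimension $\kappa$. For a node set $U$ containing the labels, let $P_U$ be the orthogonal projector onto $L\cap\mathbb R^U$, and set
$$N=|U|,\qquad d=N-\kappa,\qquad h=\frac1d-\frac1N,\qquad s=\frac dN\sqrt h .$$
We only use sets with $d\ge n^\beta$. For these,
$$h\asymp 1/d,\qquad s\asymp\sqrt d/n,\qquad 1/(Ns)\asymp\sqrt h. \tag{1}$$
Normalize the entries of $P_U$ by
$$g_{ij}=(P_U)_{ij}/s\quad(i\ne j),\qquad g_{ii}=0,\qquad z_i=\big((P_U)_{ii}-d/N\big)/s .$$
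Write $\langle\cdot\rangle_r$ for the average over $r\in U$. Call $L$ *regular on $U$* if $P_U$ has rank $d$, all $|g_{ij}|$ and $|z_i|$ are at most $\log n$, and for all distinct $i,j,k\in U$,
$$|\langle g_{ir}g_{jr}z_r\rangle_r|,\quad |\langle g_{ir}^2g_{jr}g_{kr}\rangle_r|,\quad |\langle g_{ir}^2g_{jr}^2\rangle_r-1|\ \le\ \sqrt h\,\log^5n. \tag{2}$$

Let $F(I)$ be the space of vectors supported on $V(I)$ with sum zero, and let $Q(I)$ project onto $L\cap F(I)$. Call $I$ *stable for $L$* if $\big||I|-pn\big|\le n^\beta/2$ and, whenever $|I'\triangle I|\le n^\gamma$:

- **(S1)** $|Q(I')_{0c}-(P_{V(I)})_{0c}|\le n^{\gamma-1}\log^3n$ for $c=1,\dots,\ell$;
- **(S2)** every nonzero eigenvalue of the compression of $\mathrm{Id}-P_V$ to $F(I')$ is at least $n^{-2}$.

Call $L$ *good* if the following hold, with a fixed, sufficiently small constant in "w.o.p.":

- **(G1)** $L$ is regular on $V$, and there each row of $g$ has at most $2n/\log n$ entries of absolute value below $1/\log n$;
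- **(G2)** when pixels are deleted in uniformly random order, w.o.p. $L$ is regular on each remaining set with $d\ge n^\beta$;
- **(G3)** a random image is w.o.p. stable for $L$.

**Proposition 4.1 (Most subspaces are good)** *A Haar distributed $L$ is good with probability $1-o(1)$.*

For two subspaces $L,L'$ with normalized entries $g,g'$ on $U$, define their *overlap* $\Psi$ by
$$b_{ij}=g_{ij}g'_{ij},\qquad B=(b_{ij})/N,\qquad \Psi=\mathrm{tr}\,B^4 .$$
This is an average over 4-cycles, so it is unchanged by reflecting a coordinate of $L'$. The invariance matters because elimination does not amplify such reflections. Call $L,L'$ *separated* if $\Psi\le1-\eta$ on $V$.

**Proposition 4.2 (A large code)** *There is a family $\mathcal C$ of pairwise separated good subspaces with $\log_2|\mathcal C|\ge(\frac\alpha2-o(1))\,p(1-p)\,n^2\log_2n$.*

Say that $L$ *accepts* $(I,y)$ if $I$ is stable for $L$ and, on $V(I)$, we have $y_cg_{0c}>\tau$ for $c=1,\dots,\ell$. Here $\tau>0$ is a small constant chosen in the next proof.

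**Theorem 4.3 (Chaos of random elimination)** *Fix any family of at least $n$ pairwise separated good subspaces and any $y\in\{\pm1\}^\ell$. For a random image $I$, w.o.p. at least a fraction $2^{-\ell(1+\varepsilon)}$ of the family accepts $(I,y)$. The bound is uniform over families.*

The proof shows that one deletion changes the overlap on average by $-4h(\mathrm{tr}B^4-\mathrm{tr}B^5)\le-h\Psi(1-\Psi)$, up to smaller terms. This logistic drift, followed by the differential equation method [22], carries $\Psi$ from $1-\eta$ to nearly $0$. After that, the vectors $(g_{01},\dots,g_{0\ell})$ spread out over the family to a Gaussian distribution.

Chatterjee [5] proved that a top eigenvector is chaotic under random perturbation of the matrix. In Theorem 4.3 the subspaces are fixed, and the only randomness is their common input. We need this because the family will depend on the images already stored.

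**Proposition 4.4 (Ncut readout)** *Let $A=P_V+n^{-10}e_0e_0^T$. Round its entries to multiples of $n^{-19}$ to obtain $\tilde A$, and set*
$$W_L=n^{37}\big(\mathbf 1\mathbf 1^T+n^{-18}\tilde A\big).$$
*If $L$ accepts $(I,y)$, then $f_{W_L}(I')=y$ whenever $|I'\triangle I|\le n^\gamma$, with the eigengap and margin stated in Theorem 3.1.*

The rule adds one constraint at a time, as in Talagrand's analysis of the perceptron [20]:

1. Start from the code $\mathcal C$, which does not depend on the data.
2. For $a=1,\dots,m$, discard the subspaces that do not accept $(I_a,y_a)$.
3. Return $W_L$ for any remaining $L$.

## 5 Comparison with Recurrent Neural Networks

Cour and Shi note that their graph resembles a recurrent network but treats the input differently: it selects a subgraph instead of clamping nodes. The capacities separate the two models.

Clamp the pixels of a threshold network with no hidden units or self-connections. At a steady state, each label is a linear threshold function of the other nodes. Cover's count [8] then allows only $O(n)$ randomly labelled images. One can put the pixel-pixel weights to use by giving each of two classes its own quadratic energy and choosing the lower one. That decision is linear in the weights, so it stores at most $2+o(1)$ bits per weight.

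More generally, Warren's bound gives $O(1)$ bits per weight for any decision made from the signs of boundedly many bounded-degree polynomials in the weights. By Theorem 3.1, such a model needs $\Omega(n^2\log n)$ weights to match a spectral graph with about $n^2/2$.

## 6 Conclusion

We have found the order of the capacity for both tasks of the spectral memory graph: $\Theta(n^2\log n)$ images for recognition and $\Theta(n)$ for segmentation. Two questions remain open. The leading constants are not determined. Also, our rule searches an exponentially large code, so it does not show that gradient descent, or any efficient algorithm, reaches the recognition capacity.

## References

[1] F. Bach and M. Jordan. Learning spectral clustering. *NIPS*, 2003.

[2] N. Barnfield, J. Kim, E. Nichani, J. D. Lee, and Y. M. Lu. Sharp capacity thresholds in linear associative memory: from top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.

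[3] P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 20, 2019.

[4] P. Bartlett, P. Indyk, and T. Wagner. Generalization bounds for data-driven numerical linear algebra. *COLT*, 2022.

[5] S. Chatterjee. Chaos, concentration, and multiple valleys. arXiv:0810.4221, 2008.

[6] T. Cour, N. Gogin, and J. Shi. Learning spectral graph segmentation. *AISTATS*, 2005.

[7] T. Cour and J. Shi. A learnable spectral memory graph for recognition and segmentation. Technical report, University of Pennsylvania.

[8] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 14, 1965.

[9] D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3, 1975.

[10] E. Gardner. The space of interactions in neural network models. *J. Phys. A*, 21, 1988.

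[11] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[12] W. Maass. Neural nets with superlinear VC-dimension. *Neural Computation*, 6, 1994.

[13] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[14] M. Meila and J. Shi. Learning segmentation by random walks. *NIPS*, 2001.

[15] A. Morgan and A. Sommese. A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Appl. Math. Comput.*, 24, 1987.

[16] L. Personnaz, I. Guyon, and G. Dreyfus. Information storage and retrieval in spin-glass like neural networks. *J. Physique Lettres*, 46, 1985.

[17] M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, 62, 2009.

[18] J. Shi and J. Malik. Normalized cuts and image segmentation. *IEEE PAMI*, 22, 2000.

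[19] S. Szarek. Nets of Grassmann manifold and orthogonal group. *Proc. Research Workshop on Banach Space Theory*, University of Iowa, 1982.

[20] M. Talagrand. Intersecting random half cubes. *Random Structures & Algorithms*, 15, 1999.

[21] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 133, 1968.

[22] N. Wormald. Differential equations for random processes and random graphs. *Ann. Appl. Probab.*, 5, 1995.

## 7 Appendix

We use the following published results.

- **(T1)** A $\Lambda$-Lipschitz function on $S^{N-1}$, or on $SO(N)$ with the Frobenius metric, deviates from its mean by more than $x\Lambda/\sqrt N$ with probability at most $Ce^{-cx^2}$ [13].
- **(T2)** A martingale started at $0$, with increments bounded by $R$ and total conditional variance at most $v$, leaves $[-x,x]$ with probability at most $2\exp(-x^2/(2v+2Rx))$ [9]. So it is w.o.p. $\tilde O(\sqrt v+R)$.
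- **(T3)** If $d\asymp N-d\asymp n$, the projector onto a Haar $d$-dimensional subspace of $\mathbb R^N$ lies in a given Frobenius ball of radius $x\sqrt n$ with probability at most $(Cx)^{d(N-d)}$. This is the volume form of the covering estimate in [19].
- **(T4)** For $M\ge k$, the least singular value of an $M\times k$ standard Gaussian matrix is below $x(\sqrt M-\sqrt{k-1})$ with probability at most $(Cx)^{M-k+1}+e^{-cM}$ [17].
- **(T5)** The complement of the zero sets of $M\ge k$ polynomials of degree at most $\Delta$ on $\mathbb R^k$ has at most $(C\Delta M/k)^k$ connected components [21].
- **(T6)** Consider $k_1+k_2$ polynomial equations in two groups of $k_1$ and $k_2$ variables, with bidegrees at most $(a_i,b_i)$. The number of nonsingular solutions is at most the coefficient of $u^{k_1}v^{k_2}$ in $\prod_i(a_iu+b_iv)$ [15].

**Proof of Proposition 4.1** Since $\beta>\frac12$, a random image w.o.p. has the size required for stability. By Fubini's theorem, Markov's inequality and a union bound over deletion times, it suffices to fix $U$, or an image $I$ of that size, and prove each property w.o.p. over $L$.

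*Regularity.* The space $L\cap\mathbb R^U$ is Haar distributed of dimension $d$. Write $P=P_U$. The entry $P_{rr}$ has law $\mathrm{Beta}(d/2,\kappa/2)$. So w.o.p. $|z_r|\le\log n$ and
$$P_{rr}(1-P_{rr})=Ns^2\big(1+O(\sqrt h\log n)\big).$$
Given $P_{rr}$, the rest of row $r$ is uniform on a sphere of this squared radius. Representing it as a normalized Gaussian vector gives the bound on $|g_{ir}|$ and the count in (G1). It also gives $\mathbb E\,g_{ir}^2g_{jr}^2=1+O(\sqrt h\log n)$ for distinct $i,j,r$.

Clip all $g_{ij}$ and $z_i$ to $[-\log n,\log n]$. W.o.p. this changes nothing, and it changes expectations negligibly because the entries are polynomially bounded. Each average in (2) now depends on $O(N)$ entries, with partial derivatives $O(\log^3n/N)$. As a function of the rotation defining $P$, it is $O(\log^3n/(s\sqrt N))$-Lipschitz. By (T1) and (1), it is w.o.p. within $O(\sqrt h\log^4n)$ of its mean. The first two means vanish, since reflecting coordinate $j$ reverses their signs. This proves (2).

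*Stability.* There are $e^{O(n^\gamma\log n)}$ choices of $I'$. Fix one, and let $F_0=F(I\cap I')$. Let $F$ be either $\mathbb R^{V(I)}$ or $F(I')$, so $F_0$ has codimension at most $n^\gamma+1$ in $F$. The difference $\Delta$ of the projectors onto $L\cap F$ and $L\cap F_0$ is a projector of rank at most $n^\gamma+1$. Its law is invariant under rotations of $F_0$.

By (T1), a fixed unit vector $v\in F_0$ satisfies $\|\Delta v\|=O(n^{(\gamma-1)/2}\log n)$, except with probability $e^{-cn^\gamma\log^2n}$. Each label vector $e_c$ is within $O(n^{-1/2})$ of $F_0$. Hence
$$|\Delta_{0c}|\le\|\Delta e_0\|\,\|\Delta e_c\|=O(n^{\gamma-1}\log^2n).$$
The two choices of $F$ together give (S1).

For (S2), write $\mathrm{Id}-P_V=\Gamma(\Gamma^T\Gamma)^{-1}\Gamma^T$, where $\Gamma$ is a $|V|\times\kappa$ Gaussian matrix. Projecting its columns onto $F(I')$ gives a Gaussian matrix $\Gamma'$ with at least $\kappa+n^\beta$ rows. The nonzero eigenvalues in (S2) are at least $\sigma_{\min}(\Gamma')^2/\|\Gamma\|^2$. By (T4) and the Gaussian norm bound, $\sigma_{\min}(\Gamma')\ge1$ and $\|\Gamma\|\le n$, except with probability $e^{-cn^\beta}$. Both failure probabilities allow a union bound over $I'$. $\square$

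**Proof of Proposition 4.2** Work on $U=V$, where $d\kappa=(1+o(1))p(1-p)n^2$. Fix a good $L$. We bound the measure of the good $L'$ with $\Psi>1-\eta$.

Put $R_{ij}=\langle b_{ir}b_{jr}\rangle_r$, so that $\Psi=\langle R_{ij}^2\rangle_{i,j}$. For $i\ne j$, (2) gives
$$\big\langle(g'_{ir}g'_{jr}-R_{ij}\,g_{ir}g_{jr})^2\big\rangle_r=1-R_{ij}^2+\tilde O(n^{-1/2}).$$
Since $\alpha<\frac12$, there is a $j$ for which the left side has average at most $2\eta$ over $i$. Let $S=\{r:|g'_{jr}|\ge1/\log n\}$. Set $u_i=R_{ij}$, and $v_r=g_{jr}/g'_{jr}$ for $r\in S$. These numbers are $\tilde O(1)$, and
$$\sum_i\sum_{r\in S}(g'_{ir}-u_iv_rg_{ir})^2=\tilde O(\eta n^2).$$

Recall that $s^2\asymp1/n$. So $P'_V$ is determined, up to Frobenius error $\tilde O(\sqrt{\eta n})$, by $L$, the set $S$, and the following data rounded to multiples of $1/n$: the vectors $u,v$, the diagonal of $P'_V$, and its columns outside $S$. By (G1) there are at most $2n/\log n$ such columns, so the data take $e^{O(n^2)}$ values. By (T3), the measure in question is at most
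$$e^{O(n^2)}\,\tilde O(\sqrt\eta)^{d\kappa}=n^{-(\alpha/2-o(1))p(1-p)n^2}.$$

Now use Gilbert's greedy construction. Repeatedly choose a remaining good subspace, and remove it together with those not separated from it. By Proposition 4.1 this continues for the claimed number of steps. $\square$

For Theorem 4.3 we first analyze one deletion. Omitting $O(1)$ values of an index changes an average of $\tilde O(1)$ terms by $\tilde O(1/N)=\tilde O(h)$. We use this to pass between averages over nodes, over pixels, and over distinct indices.

**Lemma 7.1 (One deletion)** *Let $L$ be regular on $U$, and delete a pixel $r$. For distinct $i,j\ne r$, let $\delta_{ij}$ be the change in $g_{ij}$. Then*
$$\delta_{ij}=-\sqrt h\,g_{ir}g_{jr}+\tilde O(h),\qquad \mathbb E_r\,\delta_{ij}=-\tfrac h2\,g_{ij}+\tilde O(h^{3/2}), \tag{3}$$
*where $r$ is uniform over the pixels of $U$ outside any bounded set containing $i,j$. Moreover, for every vector $w$ with entries $\tilde O(1)$,*
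$$\big\langle\,\langle g_{ir}w_r\rangle_r^2\,\big\rangle_i=\tilde O(h). \tag{4}$$

**Proof** Write $P=P_U$. The new projector is $P-Pe_re_r^TP/P_{rr}$, and $P_{rr}=\frac dN(1+\sqrt h\,z_r)$. If $s^+$ is the new value of $s$, then
$$g_{ij}+\delta_{ij}=\frac s{s^+}\Big(g_{ij}-\frac{\sqrt h\,g_{ir}g_{jr}}{1+\sqrt h\,z_r}\Big),\qquad \frac s{s^+}=1+\frac1{2d}-\frac3{2N}+O(h^2).$$
This gives the first claim.

From $P^2=P$ we get $\sum_{r\ne i,j}P_{ir}P_{jr}=P_{ij}(1-P_{ii}-P_{jj})$. Therefore
$$\sqrt h\,\langle g_{ir}g_{jr}\rangle_r=\Big(\frac1d-\frac2N\Big)g_{ij}+\tilde O(h^{3/2}).$$
Expanding the denominator contributes $h\langle g_{ir}g_{jr}z_r\rangle_r+\tilde O(h^{3/2})$, which is $\tilde O(h^{3/2})$ by (2). The total coefficient of $g_{ij}$ is $\frac1{2d}-\frac3{2N}-\frac1d+\frac2N=-\frac h2$.

Finally, the matrix $g$ has norm at most $2/s$. So the left side of (4) is at most $4\|w\|^2/(s^2N^3)$, which is $\tilde O(h)$ by (1). $\square$

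**Proof of Theorem 4.3** First take a family of exactly $n$ subspaces. Delete pixels in uniformly random order, and use a subscript $t$ for values after $t$ deletions, as long as $d_t\ge n^\beta$. We stop all martingales when regularity, or a bound from an earlier step, first fails. By (G2) and union bounds, w.o.p. this never happens. Note that
$$\sum_{t'\le u<t}h_u=\log(d_{t'}/d_t)+O(1),\qquad \sum_{u\le t}h_u^2=O(h_t). \tag{5}$$

Several statistics below are averages over tuples of distinct remaining pixels. Choosing the deleted pixel $r$ and then a tuple avoiding it is the same as choosing the tuple and then $r$ outside it. Their conditional mean increments can therefore be computed term by term from (3).

*Step 1: drift of the overlap.* Fix two members of the family. Let $\bar\Psi$ be the average of $b_{i_1i_2}b_{i_2i_3}b_{i_3i_4}b_{i_4i_1}$ over distinct pixels, so that $\bar\Psi=\Psi+\tilde O(h)$. Replace each of the eight factors $g,g'$ by $g+\delta$ or $g'+\delta'$, expand, and average over $r$. Up to errors $\tilde O(h^{3/2})$, the contributions are as follows.

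- The eight terms with one increment give $-4h\,\mathrm{tr}B^4$.
- Two increments on the same edge $ij$ replace $b_{ij}$ by $h\langle b_{ir}b_{rj}\rangle_r$. The four edges give $4h\,\mathrm{tr}B^5$.
- For two increments on different edges, the first edge has an endpoint $i$ outside the second. The mean of their product has the form $h\langle g_{ir}w_r\rangle_r$, or the same with $g'$, where $w$ does not depend on $i$. By (4), its absolute value averages to $\tilde O(h^{3/2})$ over $i$.
- Terms with three or more increments are $\tilde O(h^{3/2})$.

We have $\mathrm{tr}B^5\le\|B\|\Psi\le\Psi^{5/4}$, and $4(1-\Psi^{1/4})\ge1-\Psi$ for all $\Psi\ge0$. Hence
$$\mathbb E_r\,\Delta\bar\Psi\le-h\Psi(1-\Psi)+\tilde O(h^{3/2}). \tag{6}$$

Next, $\Delta\bar\Psi=\tilde O(h)$ for every $r$. By (3), up to $\tilde O(h)$ it is a sum of eight terms like
$$-\sqrt h\,\big\langle g_{i_1r}g_{i_2r}\,g'_{i_1i_2}\,b_{i_2i_3}b_{i_3i_4}b_{i_4i_1}\big\rangle_{i_1,\dots,i_4}.$$
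Fix $i_3,i_4$ and apply (4) to $g'$ with $w_{i_1}=g_{i_1r}b_{i_4i_1}$. This shows that the average is $\tilde O(\sqrt h)$. By (T2) and (5), the martingale part $M_t$ of $\bar\Psi_t$ is w.o.p. $\tilde O(\sqrt{h_t})$ for all $t$.

*Step 2: the overlap becomes small.* Put $x_t=\bar\Psi_t-M_t=\Psi_t+\tilde O(\sqrt{h_t})$. By (6),
$$x_{t+1}\le x_t-h_tx_t(1-x_t)+\tilde O(h_t^{3/2}).$$
Define $\psi_0=1-\eta/2$ and $\psi_{t+1}=\psi_t-(1-\nu)h_t\psi_t(1-\psi_t)$. The ratio $\theta_t=(1-\psi_t)/\psi_t$ satisfies $\theta_{t+1}/\theta_t=1+(1-\nu)h_t+O(h_t^2)$. By (5),
$$\theta_t\asymp\eta\,(n/d_t)^{1-\nu}.$$
It follows that $\theta_t/\sqrt{h_t}\gtrsim n^{1/2-\alpha}$ and $1/(\theta_t\sqrt{h_t})\gtrsim n^{\beta/2-3\nu}$. Both exponents are at least $\nu$, so
$$\psi_t(1-\psi_t)\asymp\min(\theta_t,1/\theta_t)\gtrsim n^\nu\sqrt{h_t}.$$

Thus the slack $\nu h_t\psi_t(1-\psi_t)$ exceeds the error $\tilde O(h_t^{3/2})$. The map $x\mapsto x-h_tx(1-x)$ is increasing on $[-1,1]$, we have $x_t\ge-o(1)$, and separation gives $x_0\le\psi_0$. By induction, $x_t\le\psi_t$ for all $t$.

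If $d_t\le n^{\beta+\nu}$, then $\theta_t\gtrsim n^{-\alpha+(\alpha+2\nu)(1-\nu)}\ge n^\nu$. So w.o.p., for all pairs of distinct members,
$$\|B_t\|\le\Psi_t^{1/4}=O(n^{-\nu/4})\qquad\text{when } d_t\le n^{\beta+\nu}. \tag{7}$$

The next two steps use a damping estimate. Suppose that from time $t'$ on,
$$x_{t+1}=(1-ah_t)x_t+h_te_t+M_{t+1}-M_t,$$
where $a>0$ is constant, $M_{t'}=0$, $|e_t|\le e_*$ and $|M_t|\le M_*$. Iterating the recursion for $x_t-M_t$ and using (5) gives
$$|x_t|\le O\big((d_t/d_{t'})^a\big)|x_{t'}|+e_*/a+2M_*. \tag{8}$$

*Step 3: the noise at the labels decorrelates.* For two distinct members and a label $c\ge1$, let $\rho_c$ be the average of $b_{0j}b_{cj}$ over the remaining pixels $j$. Expand its four factors as before. Up to $\tilde O(h^{3/2})$:

- The terms with one increment give $-2h\rho_c$.
- Two increments from the same subspace have mean product $h\langle g_{jr}^2g_{0r}g_{cr}\rangle_r$, or the same with $g'$. This is $\tilde O(h^{3/2})$ by (2).
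- Two increments from different subspaces contribute $h\langle u_jb_{jr}w_r\rangle_{j,r}$, where $u,w$ have entries $\tilde O(1)$. This is $\tilde O(h\|B\|)$.

In the range of (7), the drift of $\rho_c$ is therefore $-2h\rho_c+\tilde O(hn^{-\nu/4})$.

The increments of $\rho_c$ are $\tilde O(\sqrt h)$. Up to $\tilde O(h)$, each is a sum of four terms like $-\sqrt h\,g_{0r}\langle g_{rj}w_j\rangle_j$, with $w$ independent of $r$. By (4), the conditional variance is $\tilde O(h^2)$. By (T2) and (5), the martingale part is w.o.p. $\tilde O(n^{-\beta/2})$. Starting (8) when $d_t$ first drops to $n^{\beta+\nu}$ or below, we obtain
$$\rho_c=\tilde O(n^{-\nu/4})\qquad\text{when } d_t\le n^{\beta+\nu/2}. \tag{9}$$

*Step 4: the family becomes Gaussian.* Fix a product $H$ of probabilists' Hermite polynomials on $\mathbb R^\ell$, of total degree $k\ge1$. It satisfies $\sum_c(\partial_c^2-x_c\partial_c)H=-kH$. Let $Y$ be the average of $H(g_{01},\dots,g_{0\ell})$ over the family.

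By (2) and (3), $\mathbb E_r\,\delta_{0c}\delta_{0c'}=h\,1_{c=c'}+\tilde O(h^{3/2})$. Taylor's formula gives
$$\mathbb E_r\,\Delta Y=-\tfrac k2hY+\tilde O(h^{3/2}),\qquad \Delta Y=-\sqrt h\sum_{c=1}^\ell\frac1n\sum_L(\partial_cH)\,g_{0r}g_{cr}+\tilde O(h).$$
The mean square over $r$ of the $c$-th term is at most $\tilde O(h)\,n^{-2}\sum_{L,L'}|\rho_c(L,L')|$. In the range of (9) this is $\tilde O(hn^{-\nu/4})$, since the pairs $L=L'$ form a fraction $1/n$.

The martingale part of $Y$ over that range is thus w.o.p. $\tilde O(n^{-\nu/8})$. By (8),
$$Y=\tilde O(n^{-\nu/8})\qquad\text{when } n^\beta\le d_t\le3n^\beta. \tag{10}$$

Choose $\tau>0$ so that the open set $\{x:y_cx_c>\tau\text{ for all }c\}$ has standard Gaussian measure greater than $2^{-\ell(1+\varepsilon/2)}$. By the method of moments, the same lower bound holds for every probability measure whose nonconstant Hermite moments, up to some fixed degree, are small enough. Apply (10) to these finitely many $H$.

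A random image is obtained by stopping the deletions at an independent binomial time, at which w.o.p. $n^\beta\le d_t\le3n^\beta$. Together with (G3), this shows that w.o.p. at least a fraction $2^{-\ell(1+\varepsilon/2)}$ of our $n$ subspaces accepts $(I,y)$.

For a larger family, the accepting fraction is the average of the accepting fractions of its $n$-element subfamilies. All the bounds above are uniform. By Markov's inequality, w.o.p. at most a fraction $1/n$ of the subfamilies fail. Finally, $(1-\frac1n)2^{-\ell(1+\varepsilon/2)}\ge2^{-\ell(1+\varepsilon)}$ for large $n$. $\square$

**Proof of Proposition 4.4** Write $F=F(I')$, $Q=Q(I')$ and $\xi=n^{-18}$. On $V(I)$ we have $s\asymp n^{\gamma+\nu/2-1}$. Acceptance and (S1) therefore give $y_cQ_{0c}\ge1/n$, and so $Q_{00}\ge Q_{01}^2\ge n^{-2}$. The unit vector $q=Qe_0/\sqrt{Q_{00}}$ has $q_0\ge1/n$ and $y_cq_c\ge1/n$.

Put $\omega=n^{-10}Q_{00}\ge n^{-12}$, so that $q^TAq=1+\omega$. For a unit vector $x\in F$, let $\zeta=\|x-Qx\|$. By (S2),
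$$x^TAx\le1-n^{-2}\zeta^2+n^{-10}\big((Qx)_0^2+3\zeta\big)\le1+\omega\,(q^Tx)^2+O(\xi). \tag{11}$$

Rescale the weights to $W=\mathbf 1\mathbf 1^T+\xi\tilde A$, restrict to $V(I')$, and let $M=|V(I')|$. The vector $\mathbf 1$ has eigenvalue $1$. The remaining eigenvalues are those of the Rayleigh quotient $x^TWx/x^TDx$ on $F'=\{x:x^TD\mathbf 1=0\}$.

We have $D\mathbf 1=M\mathbf 1+\xi\tilde A\mathbf 1$, $\|\tilde A\|\le2$ and $\|\tilde A-A\|=O(\xi)$. So a unit vector $x\in F'$ satisfies $\mathbf 1^Tx=O(\xi)$ and $x^TDx=M(1+O(\xi))$. Hence
$$\frac M\xi\cdot\frac{x^TWx}{x^TDx}=x^TAx+O(\xi). \tag{12}$$
In particular all eigenvalues on $F'$ are below $1$, and the largest is $\lambda_2$.

The unit spheres of $F$ and $F'$ are within $O(\xi)$ of each other. So the quantity (12) is at most $1+\omega(q^Tx)^2+O(\xi)$ by (11), and its maximum is at least $1+\omega-O(\xi)$. Since $\xi/\omega\le n^{-6}$, the maximizer is $\pm q+O(n^{-3})$. This gives the output and the margin. The Courant–Fischer theorem, applied to $F'\cap q^\perp$, gives $\lambda_2-\lambda_3\ge\xi\omega/(2M)\ge n^{-32}$. $\square$

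**Proof of Theorem 3.1** Run the rule of Sec. 4. The family remaining before step $a$ is independent of $I_a$. While it has at least $n$ members, Theorem 4.3 shows that w.o.p. the step lowers the binary logarithm of its size by at most $(1+\varepsilon)\ell$. The total loss is at most
$$(1+\varepsilon)m\ell\le(\tfrac12-\gamma-\tfrac34\varepsilon)\,p(1-p)\,n^2\log_2n .$$
Since $\frac\alpha2=\frac12-\gamma-\frac\varepsilon2$, Proposition 4.2 shows that the size never falls below $n$. A union bound over the $m$ steps leaves a subspace accepting every $(I_a,y_a)$. Apply Proposition 4.4 to it. $\square$

**Proof of Theorem 3.2** It suffices to treat the least admissible $m$. For each image let $\chi(\lambda)=\det(W(I)-\lambda D)$, and let $\chi_c$ be the principal minor omitting label $c$. Consider $\det D$, the discriminant of $\chi$, and the resultants of $\chi$ with $\chi_0,\dots,\chi_\ell$.

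These are polynomials of degree $O(n^2)$ in the $k=|V|(|V|+1)/2$ weights. None vanishes identically. Indeed, for a path through $V(I)$ ending at $c$, the degrees are positive and the roots of $\chi_c$ strictly interlace those of $\chi$.

On a component of the complement of all their zero sets, the degrees keep their signs. If they are positive, the eigenvalues are real and distinct. Moreover $X_c\ne0$, since otherwise $\lambda_2$ would be a root of $\chi_c$. So the outputs are constant on each component.

A target list that is produced by some $W$ is produced on an open set, and hence on some component. By (T5), the number of such lists is at most
$$(Cm)^k=2^{(1+o(1))n^2\log_2n}=o(2^{m\ell}).\qquad\square$$

**Lemma 7.2 (Sign patterns of linear systems)** *Let $K(w)$ be an $M\times M$ matrix whose entries are polynomials of degree at most $2$ in $w\in\mathbb R^k$, where $M\ge k$. Let $b\in\mathbb R^M$. At most $(19M/k)^{2k}$ vectors in $\{\pm1\}^M$ occur as $\mathrm{sign}(K(w)^{-1}b)$.*

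**Proof** Choose a witness $w$ for each pattern. Choose $0<r<R$ so that all witness solutions $x$ satisfy $r<|x_i|<R$. This remains true, with the same signs, after a small change of $b$.

Define a *face* by fixing $j$ coordinates of $x$ to values in $\{\pm r,\pm R\}$. By Sard's theorem, we may take $b$ to be a regular value of $(w,x)\mapsto K(w)x$ on every face. The solutions on a face then form a manifold of dimension $k-j$, which is empty if $j>k$. There are at most $(4eM/k)^k$ faces with $j\le k$. For a generic linear form $\phi$, the function $\|w\|^2+\phi(w,x)$ is Morse on all of these manifolds.

For each occurring pattern $\sigma$, this function attains its minimum on the nonempty closed set
$$\{(w,x):K(w)x=b,\ \ r\le\sigma_ix_i\le R\text{ for all } i\}.$$
The minimizer determines $\sigma$, and it is a critical point on the face given by its tight inequalities. It remains to count the critical points on one face.

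With Lagrange multipliers $\mu\in\mathbb R^M$, each is a nonsingular solution of the Lagrange system. Group the variables as $w$ ($k$ variables) and $(x,\mu)$ ($2M-j$ variables). The constraints and the $x$-derivatives give $2M-j$ equations of bidegree at most $(2,1)$. The $w$-derivatives give $k$ equations of bidegree at most $(1,2)$. By (T6), the number of critical points is at most
$$\sum_i\binom{2M-j}i\binom ki4^i\le4^k\binom{2M+k}k\le(12eM/k)^k .$$
Multiplying by the number of faces proves the lemma. $\square$

**Proof of Theorem 3.3** *Upper bound.* It suffices to take $m=\lceil C_pn\rceil$. Suppose $W$ stores a segmentation of $I_a$, with eigenvector $X$, eigenvalue $\lambda^{(a)}$ and degree matrix $D_a$. The symmetric matrix $W(I_a)-\lambda^{(a)}D_a$ has kernel $\mathbb RX$, and $X_0\ne0$. Hence
$$K_a=W(I_a)-\lambda^{(a)}D_a+e_0e_0^T$$
is invertible, and $K_a^{-1}e_0=X/X_0$.

Apply Lemma 7.2 to the block diagonal matrix with blocks $K_a$, treating the weights and the $\lambda^{(a)}$ as free variables. Then $k\le n^2$ for large $n$, and with high probability $M=\sum_a|V(I_a)|\ge mpn/2$. The probability that the targets can be stored is at most $(19M/k)^{2k}2^{m-M}$. For large $C_p$ the first factor is at most $2^{M/2}$, so this probability tends to $0$.

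*Lower bound.* We adapt the projection rule of [16]. With high probability no target is constant, so we can choose generic vectors $x_a\in F(I_a)$ with the prescribed signs. Let $L$ be their span.

With high probability, each image misses at least $(1-p-\varepsilon/2)n$ pixels. For each $a$, greedily match the indices $a'\ne a$ to distinct pixels of $I_{a'}\setminus I_a$. A step fails with probability at most $(1-p)^{\varepsilon n/2}$, so with high probability all these matchings exist. By genericity, the vectors $x_{a'}$ with $a'\ne a$ are then linearly independent on the pixels outside $I_a$. Hence $L\cap F(I_a)=\mathbb Rx_a$.

So $x_a$ spans the top eigenspace of the compression of $P_V$ to $F(I_a)$. Take $W=\mathbf 1\mathbf 1^T+\xi P_V$. By the computation (12), for small $\xi>0$ the eigenvalue $\lambda_2$ is simple, and $X_{ncut}[W(I_a)]\to\pm x_a/\|x_a\|$ as $\xi\to0$. A small enough $\xi$ therefore gives positive weights that store every target. $\square$
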